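\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Union Graph Criterion for Structural
Controllability of Multi-Agent Systems with Switching Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Liu, Lin and Chen: a leader-follower
system of single integrators that switches among undirected
topologies is structurally controllable exactly when every follower
has a path to a leader in the union graph. We give a short proof from
the definition of controllability. The proof adds one follower at a
time, and rests on the fact that the followers have no periodic motion
other than consensus when the leaders stay at a common position. It
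uses no eigenvectors, no earlier result on structural controllability
and no rank test for switched systems. One argument covers fixed and
switching topologies and any number of leaders. It also shows that any
periodic switching signal visiting all topologies may be prescribed,
and that the weights can then be chosen positive, symmetric and common
to all topologies.
\end{abstract}

\section{Introduction}

A group of agents is often operated through a few leaders, while the
other agents only react to their neighbors. It is then natural to ask
which communication links allow the leaders to bring the group to an
arbitrary configuration. Tanner \cite{tanner} posed this as a
controllability problem. Zamani and Lin \cite{zl} left the link weights
free, in the spirit of structural controllability \cite{lin}, and
identified connectivity as the exact condition for one leader and a
fixed topology. Liu, Lin and Chen \cite{llc} extended the criterion to
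switching topologies: the union graph must be connected if there is
one leader, and leader-follower connected if there are several.

The proof in \cite{llc} imports two results. The fixed topology
theorem of \cite{zl} is applied to the sum of the subsystems, and the
rank test of Sun, Ge and Lee \cite{sgl} carries the conclusion over to
the switched system. Several leaders require a further decomposition
of the graph. Kazemi, Zamani and Chen \cite{kzc} pointed out that this
line of argument treats the matrix entries as independent. That is
legitimate when every follower has a free self-weight, but not for the
pure consensus rule. They reproved the fixed topology case through a
criterion for linearly parameterized systems (see \cite{lm}); related
results are in \cite{gr,zhang}. The simplest earlier route known to us
is the one taken by Zhao, Guan and Wang \cite{zgw}. It makes a directed
spanning tree controllable by means of distinct weights, and restores
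the other edges with small weights, using an eigenvector test. These
later proofs concern a fixed topology, so switching still needs a
separate argument.

Here we work with the switched system from the start. Fix a periodic
switching signal, let $\Phi$ be the transition matrix of the $N$
followers over one period, and put $M=I-\Phi$. It suffices to make
$M\one,\ldots,M^N\one$ a basis, where $\one$ is the all-ones vector.
These vectors become dependent when the last follower is cut off, which
seems to rule out an induction by continuity. However, the shifted
list $\one,M\one,\ldots,M^{N-1}\one$ is then a basis by the induction
hypothesis. It remains one when the follower is attached weakly, and
multiplication by $M$, which is now invertible, shifts it back. Apart
from the invertibility of $M$, this is the whole construction.

The criterion is due to \cite{llc}, and several ingredients below are
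also known. The invertibility of $M$ is a weak form of consensus under
joint connectivity \cite{jlm}, and we prove it with the usual Laplacian
quadratic form \cite{om}. The vector $\one$ appears in the
controllability tests of \cite{rjme} for fixed topologies. Enlarging a
graph by a small perturbation is used in \cite{zgw} and, for Laplacian
spectra, in \cite{ppp}. Our contribution is the shifting step and its
application to the one-period transition matrix, for which we know of
no earlier source.

The rest of the paper is arranged as follows. Section II sets up the
model. Section III proves the criterion for the followers, and Section
IV adds the states of the leaders. Section V works out two examples,
and Section VI concludes.

\section{Preliminaries and Problem Formulation}

\subsection{Graph Theory Preliminaries}

Agents $1,\ldots,N$ are followers and agents $N+1,\ldots,N+n_l$ are
leaders, with $N,n_l\geq1$. The topologies
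$\mathcal{G}_1,\ldots,\mathcal{G}_m$ are undirected graphs on these
agents. We write $\mathcal{I}_k$ for the edge set of $\mathcal{G}_k$
and $\mathcal{N}_i^k$ for the set of neighbors of $i$ in it. The
\textit{union graph} $\mathcal{G}$ has edge set
$\mathcal{I}_1\cup\cdots\cup\mathcal{I}_m$.

\begin{definition}
The graph $\mathcal{G}$ is \textit{leader-follower connected} if it
contains a path from each follower to some leader.
\end{definition}

Equivalently, each component of the subgraph induced by the followers
is adjacent to a leader, which is the form used in \cite{llc,jwlw}. For
$n_l=1$ the condition says that $\mathcal{G}$ is connected.

\subsection{Multi-agent Structural Controllability with Switching Topology}

While $\mathcal{G}_k$ is active, follower $i$ obeys
\begin{equation}\label{rule}
\dot x_i=-\sum_{j\in\mathcal{N}_i^k}w_{ij}^k(x_i-x_j)+w_{ii}^kx_i .
\end{equation}
The edge weights $w_{ij}^k$ are free real parameters. Each self-weight
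$w_{ii}^k$ may be free or fixed at zero; our results hold either way.
Collecting the followers' states in $x$ and the leaders' states in $z$
gives
\begin{equation}\label{fol}
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}z ,
\end{equation}
where the switching signal $\sigma$ takes values in $\{1,\ldots,m\}$
and has finitely many jumps in bounded intervals. The input of
(\ref{fol}) is $z$. The whole group has state $(x,z)$ and input $u$:
\begin{equation}\label{full}
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}z ,\qquad \dot z=u .
\end{equation}

\begin{definition}
System (\ref{fol}) or (\ref{full}) is \textit{controllable} if any
state can be transferred to any other in finite time by some switching
signal and some piecewise continuous input. It is \textit{structurally
controllable} if it is controllable for some choice of the weights.
\end{definition}

\subsection{Switched Linear System over One Period}

Call $\sigma$ a \textit{schedule} if it has a period $T>0$ and keeps
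each topology active for a positive time in every period. We speak of
\textit{consensus weights} if all self-weights vanish and each edge of
$\mathcal{G}$ carries one number $w_{ij}=w_{ji}\geq0$, used in every
topology containing that edge. They are \textit{positive} if all these
numbers are.

Fix a schedule and consensus weights. Let $\Phi$ be the matrix taking
$x(0)$ to $x(T)$ in (\ref{fol}) when $z=0$, and set
\[
M=I-\Phi .
\]
Since $\Phi$ is a finite product of matrices $e^{\tau A_k}$, the matrix
$M$ depends continuously on the weights.

Suppose that all leaders are held at the value $c$ for one period.
Only differences of states enter (\ref{rule}), so $x-c\one$ solves the
equation with $z=0$. Hence
\begin{equation}\label{step}
x(T)=\Phi\bigl(x(0)-c\one\bigr)+c\one=\Phi x(0)+cM\one .
\end{equation}

\section{Structural Controllability with Single Leader or Multi-Leader}

In the two lemmas a schedule is fixed. The first excludes nonzero
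periodic motions when the leaders rest at zero.

\begin{lemma}\label{inv}
If $\mathcal{G}$ is leader-follower connected, then $M$ is invertible
for all positive consensus weights.
\end{lemma}

\begin{IEEEproof}
Let $Mv=0$. The solution with $z=0$ and $x(0)=v$ then has $x(T)=v$.
As the leaders' states are zero, (\ref{rule}) gives, between switching
instants,
\[
\frac{d}{dt}\|x\|^2=-2\sum_{\{i,j\}\in\mathcal{I}_{\sigma(t)}}
w_{ij}(x_i-x_j)^2 .
\]
The integral over $[0,T]$ is zero, so the two ends of each edge agree
while that edge is active. By (\ref{rule}) we get $\dot x=0$, and thus
$x(t)\equiv v$. Every edge of $\mathcal{G}$ is active at some time, so
the vector $(v,0)$ of all states is constant along paths of
$\mathcal{G}$. Each follower has a path to a leader, and therefore
$v=0$.
\end{IEEEproof}

The second lemma selects the weights.

\begin{lemma}\label{basis}
If $\mathcal{G}$ is leader-follower connected, there are positive
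consensus weights for which $M\one,M^2\one,\ldots,M^N\one$ is a basis
of $\mathbb{R}^N$.
\end{lemma}

\begin{IEEEproof}
We use induction on $N$. The case $N=1$ is Lemma \ref{inv}. For $N>1$,
number the followers so that follower $N$ is at the largest distance in
$\mathcal{G}$ from the set of leaders. A shortest path from any other
follower to that set avoids $N$. Deleting $N$ from all topologies
therefore preserves leader-follower connectivity. Choose weights for
the smaller system by induction, call its matrix $M'$, and give all
edges at $N$ the weight $\varepsilon\geq0$.

For $\varepsilon=0$, follower $N$ neither moves nor affects the others,
so
\[
M=\begin{bmatrix}M'&0\\0&0\end{bmatrix}.
\]
By the choice of weights, $M\one,\ldots,M^{N-1}\one$ is then a basis of
the hyperplane $x_N=0$. This hyperplane does not contain $\one$, so
\begin{equation}\label{det}
\det\,[\,\one,\ M\one,\ \ldots,\ M^{N-1}\one\,]\neq0 .
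\end{equation}
By continuity, (\ref{det}) also holds for small $\varepsilon>0$. For
such $\varepsilon$ the matrix $M$ is invertible by Lemma \ref{inv}, and
it maps the basis in (\ref{det}) to $M\one,\ldots,M^N\one$.
\end{IEEEproof}

The graph criterion now follows.

\begin{theorem}\label{main}
System (\ref{fol}) with undirected topologies
$\mathcal{G}_1,\ldots,\mathcal{G}_m$ is structurally controllable if
and only if $\mathcal{G}$ is leader-follower connected (for a single
leader, connected). In that case, for each schedule of period $T$ there
are positive consensus weights with which every transfer can be made
under that schedule in time $NT$.
\end{theorem}

\begin{IEEEproof}
\textit{Necessity:} Suppose that the set $S$ of followers with no path
to a leader is nonempty. In every topology, all neighbors of members of
$S$ lie in $S$. Whatever the weights, switching signal and input, the
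states in $S$ thus solve a homogeneous linear equation of their own.
They cannot be moved from the zero vector to a nonzero vector, or back.

\textit{Sufficiency:} Fix a schedule and take the weights of Lemma
\ref{basis}. Hold all leaders at the value $c_r$ during the $r$th
period. Applying (\ref{step}) $N$ times gives
\[
x(NT)=\Phi^Nx(0)+
\bigl(c_1\Phi^{N-1}+\cdots+c_{N-1}\Phi+c_NI\bigr)M\one .
\]
Because $M=I-\Phi$, the expression in parentheses can be made equal to
any polynomial in $M$ of degree less than $N$. The second term
therefore ranges over the span of $M\one,\ldots,M^N\one$, which is
$\mathbb{R}^N$.
\end{IEEEproof}

\section{Structural Controllability of the Whole Group}

In (\ref{full}) the leaders cannot jump, and their end positions are
prescribed. Replacing jumps by short ramps deals with both points.

\begin{theorem}\label{whole}
Both assertions of Theorem \ref{main} also hold for system
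(\ref{full}).
\end{theorem}

\begin{IEEEproof}
\textit{Necessity:} The argument with the set $S$ applies unchanged.

\textit{Sufficiency:} Keep the schedule and weights used above. From
$x(0)=0$, an input $z$ produces $x(NT)=\int_0^{NT}K(t)z(t)\,dt$, where
$K$ is bounded, by variation of constants. The preceding proof gives
$N$ step inputs whose endpoints $x(NT)$ form a basis. Modify them by
linear interpolation within distance $\delta$ of the times
$0,T,\ldots,NT$, so that they become continuous and vanish at $0$ and
$NT$. The endpoints change by $O(\delta)$, so they remain a basis for
small $\delta>0$.

Given initial and final states of (\ref{full}), let $z$ move at
constant velocity between its prescribed values. Add to it the linear
combination of the modified inputs that cancels the resulting error in
$x(NT)$. This leaves $z(0)$ and $z(NT)$ unchanged, and $u=\dot z$ is
piecewise constant.
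\end{IEEEproof}

These two results contain Theorems 1--3 of \cite{llc}, which are the
case $n_l=1$, the case $m=1$ and the general case. The next remarks are
not needed for the proofs.

\begin{remark}
Nothing changes if the free self-weights are required to be nonzero.
Keep the schedule and the $N$ step inputs above, and regard the
determinant of their endpoints as a function of all free weights in
(\ref{rule}). It is built from finitely many matrix exponentials, so it
is real analytic, and it is nonzero at our weights. Hence it is nonzero
almost everywhere. Wherever it is nonzero, (\ref{fol}) is controllable
by linearity and (\ref{full}) by the proof of Theorem \ref{whole}.
\end{remark}

\begin{remark}
Symmetry was used only in Lemma \ref{inv}. For directed topologies, let
$\mathcal{N}_i^k$ be the set of in-neighbors, give each arc its own
weight, and require a directed path from some leader to each follower.
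Lemma \ref{inv} then follows from the standard maximum principle. With
$u=0$, the system matrix $Q_k$ of (\ref{full}) has zero row sums and
nonnegative off-diagonal entries. For large $d$ we have, entrywise,
$e^{\tau Q_k}\geq e^{-\tau d}\bigl(I+\tau(Q_k+dI)\bigr)\geq0$. So the
one-period transition matrix $P$ of (\ref{full}) is stochastic, with
$P_{ij}>0$ for each arc of $\mathcal{G}$ from an agent $j$ to a
follower $i$. If $Mv=0$, then $y=(v,0)$ satisfies $Py=y$. Whenever a
follower maximizes $|y_i|$, so do its in-neighbors. Tracing a path back
to a leader gives $y=0$. The other proofs carry over, with distances
measured along directed paths from the leaders.
\end{remark}

\section{Numerical Examples}

Two examples show the induction step. Both have followers $1,2$, leader
$3$, and two disconnected topologies that alternate, each for one time
unit. The only edge of $\mathcal{G}_1$ is $\{1,3\}$, with weight $w>0$.
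Put $\alpha=1-e^{-w}$.

First let the only edge of $\mathcal{G}_2$ be $\{2,3\}$, with weight
$\varepsilon$, and put $\beta=1-e^{-\varepsilon}$. Then
$M=\operatorname{diag}(\alpha,\beta)$ and
\[
\det[\one,M\one]=\beta-\alpha,\qquad
\det[M\one,M^2\one]=\alpha\beta(\beta-\alpha).
\]
At $\varepsilon=0$ the second determinant vanishes but the first does
not, which is why continuity is applied to the first. Every
$\varepsilon$ with $0<\varepsilon<w$ gives the basis of Lemma
\ref{basis}, whereas $\varepsilon=w$ does not.

Next let the only edge of $\mathcal{G}_2$ be $\{1,2\}$, with weight
$\varepsilon$. Follower $2$ now has no path to the leader in either
topology. With $\gamma=(1-e^{-2\varepsilon})/2$,
\[
\Phi=\begin{bmatrix}1-\gamma&\gamma\\ \gamma&1-\gamma\end{bmatrix}
\begin{bmatrix}1-\alpha&0\\0&1\end{bmatrix},\qquad
M\one=\alpha\begin{bmatrix}1-\gamma\\ \gamma\end{bmatrix}.
\]
Thus $\det[\one,M\one]=-\alpha e^{-2\varepsilon}$ and
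$\det M=\alpha\gamma$. For every $\varepsilon>0$, two periods suffice
for any transfer.

\section{Conclusions and Future Work}

The union graph criterion of \cite{llc} has been derived from a
sum-of-squares identity and an induction on the number of followers.
The proof shows that the weights need not vary with the topology, and
that one scalar signal shared by all leaders can steer the followers.

The weights obtained may depend on the schedule and may differ greatly
in size. The argument gives no bound on the control effort. Choosing
weights and schedules that keep this effort small is a separate
question, which we leave for future work.

\end{document}
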